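# Bottlenecks and the value of adaptive scheduling for replicated fragments on memory-constrained servers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a file of $V$ fragments, each replicated on $R$ of $B$ servers that hold $K$ fragments apiece, with i.i.d. unit exponential fragment download times. Optimal scheduling for a given storage scheme is a Markov decision problem with exponentially many states. We study the *penalty*, the excess of the mean download time over the value $V/B$ that no code can beat. For fixed $R$ and every such storage scheme, we bound the optimal penalty from both sides by one combinatorial expression. The two bounds differ by a polylogarithmic factor in one coefficient of this expression and by a polylogarithmic additive term. A polynomial-time scheduler attains the upper bound. If fragments are cut into polylogarithmically many, proportionally faster pieces, this scheduler is at least as fast as the exact optimum for the uncut file. For symmetric schemes of bounded degree, we determine the penalty of the best fixed download order up to logarithmic factors, in terms of effective resistance. For cyclic shift storage with $2\le R\le B/2$, the optimal adaptive penalty is $\Theta(\ln(B/R)/R)$, the smallest order possible with replication factor $R$. Every fixed order on the same storage has penalty $\Omega(\min\{K^{1/4},\sqrt{B/R}\}/R)$.

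## I. Introduction

A distributed storage system can shorten a download by serving a file from many servers at once. With a maximum distance separable (MDS) code, a server is useful until it has sent its entire content. With replication, a server also becomes useless when other servers have sent its fragments. The download time then depends on where the replicas are stored and on the order in which they are requested.

Jinan, Badita, Sarvepalli and Parag [1] formalized these two questions. They posed scheduling for a given storage scheme as a Markov decision problem (MDP) with $2^V$ states, and proposed heuristics for it. In their simulations, schemes with small overlaps did well under every scheduler tried. Cyclic shift storage did poorly with fixed orders and much better with adaptive ones. It remained open which property of a storage scheme determines its latency, whether an efficient scheduler can approach that latency, and how much adaptivity is worth.

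We address these questions in the model of [1]. Adaptive scheduling is limited by groups of servers that are joined only by a few fragments or through a few servers. Fixed orders face a second limitation, because they spread an imbalance between servers only as fast as a random walk does.

### A. Related work

The bounds in [1] hold for all work-conserving schedulers, and so they do not distinguish between schedulers. Random storage is studied in [1], [2]. For a more general discrete-time scheduling problem, Crutchfield et al. [3] approximate the expected makespan within a doubly logarithmic factor. A multiplicative guarantee does not resolve the penalty, which is usually a lower-order term. In online allocation with limited flexibility, Asadpour et al. [4] and Xu et al. [5] bound the loss independently of the horizon, for the long chain and for networks with a positive chaining gap. Our bounds are two-sided, and they apply to each storage scheme at each file size.

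The closest phenomena occur in two-choice allocation on graphs. Bansal and Feldheim [6] route imbalances along precomputed flows, and obtain a polylogarithmic gap on regular graphs whose edge connectivity is comparable to their degree. Okechukwu [7] sharpens these bounds and obtains $O(\log^2 n)$ on the $n$-cycle. Okechukwu [8] also proves a polynomial gap on the cycle for monotone rules that see only the two endpoint loads, by showing that influence spreads diffusively. Our cyclic lower bound has the same exponents and follows the same principle. It needs a different proof, since a download order is an arbitrary list at each server and $R$ is arbitrary. Our upper bound for fixed orders reduces to dynamic averaging, studied on cycles in [9] and through effective resistance in [10].

We also borrow the random partitions of [11], the reduction from a tree to its depth-first order used in [12], and a projection inequality familiar from [13].

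### B. Main contributions

All results concern completely utilizing schemes with $2\le R<B$ and i.i.d. exponential download times.

i) We bound the optimal adaptive penalty of every such scheme from both sides by a bottleneck value, evaluated at two settings of one coefficient. A polynomial-time scheduler attains the upper bound (Theorem 1).

ii) For fixed $R$, a polylogarithmic refinement of the fragments lets this scheduler match the optimum of the original MDP (Corollary 1). For sufficiently refined connected schemes, a vertex separator formula gives the penalty up to factors polylogarithmic in the file size (Corollary 2).

iii) For symmetric schemes, we prove a spectral lower bound for all fixed orders. It is tight up to logarithmic factors when $R$ and the number of distinct occupancy sets per server are bounded (Theorem 2).

iv) For $R\le B/2$, we show that cyclic shift storage has an order-optimal adaptive penalty, and a fixed-order penalty that grows polynomially in $\min\{K,(B/R)^2\}$ (Theorem 3). For fixed $R$, the adaptive conclusion extends to every sufficiently refined connected symmetric scheme (Theorem 4).

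### C. Organization

Sections II and III give the model and the problem. Section IV proves lower bounds for all schedulers. Sections V and VI treat adaptive and nonadaptive scheduling, and Section VII compares them. Section VIII concludes.

*Notation.* We write $[N]=\{1,\dots,N\}$, $x^+=\max\{x,0\}$ and $x(U)=\sum_{b\in U}x_b$. Norms without a subscript are Euclidean. The standard basis of $\mathbb R^B$ is $(e_b)$, and $p_b\triangleq e_b-\mathbf 1/B$. The letters $c,C$ denote positive constants that may change between occurrences. They are absolute unless a dependence is indicated. Throughout, $m\triangleq B/R$ and $\ell\triangleq\ln(BV)$.

## II. System model

### A. Storage model

Fragment $v\in[V]$ is stored on its *occupancy set* $\Phi_v\subseteq[B]$, and server $b$ stores $S_b=\{v:b\in\Phi_v\}$. Every scheme $\Phi$ is *completely utilizing*, meaning that $|\Phi_v|=R$ and $|S_b|=K$ for all $v$ and $b$. Thus $VR=BK$. We assume $2\le R<B$.

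**Definition 1.** The *sharing graph* $G$ joins two servers if they store a common fragment. A scheme is *connected* if $G$ is connected. A fragment *crosses* $U\subseteq[B]$ if its occupancy set meets both $U$ and its complement.

**Definition 2.** The *refinement* $\Phi^{(n)}$ replaces each fragment by $n$ fragments with the same occupancy set.

### B. Fragment download time model

Download times are independent and exponential. We take their mean as the unit of time, for refined schemes as well. Equivalently, each server has an independent unit-rate Poisson clock, and delivers its scheduled fragment when the clock ticks. The successive ticks of the system occur at i.i.d. uniform servers.

A tick is *wasted* if it delivers no new fragment. Let $D$ be the file download time, and let $M$ be the number of ticks up to time $D$. Wald's identity gives
$$\mathbb E[D]-\frac VB=\frac{\mathbb E[M]-V}{B}.\tag{1}$$
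We call this quantity the *penalty*. It is the mean number of wasted ticks per server.

### C. Download sequence and scheduling

An *adaptive* scheduler chooses a remaining fragment at each server as a function of the past. A *nonadaptive* scheduler fixes an order of $S_b$ at each server $b$. The server always works on its first remaining fragment, called its *head*. Different servers may use unrelated orders.

We allow adaptive schedulers to randomize and to leave servers idle, with the ticks of idle servers generated by a timer. This does not change the optimum. Such a scheduler can be simulated while every idle or redundant request is replaced by a request for any remaining fragment. The received set then always contains the simulated one. Further, a finite MDP has a deterministic Markov optimal policy [14].

## III. Problem formulation

Let $P_{\rm ad}(\Phi)$ and $P_{\rm na}(\Phi)$ be the smallest penalties of adaptive and nonadaptive schedulers.

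**Problem 1.** Given $\Phi$, determine $P_{\rm ad}(\Phi)$ and $P_{\rm na}(\Phi)$, and approach them efficiently.

This is Problem 1-A of [1], with the mean download time itself as the objective in place of the number of useful servers.

**Definition 3.** A *bottleneck* $(t,U,X,\mathcal A)$ consists of a real $t\in[0,V/B]$, a nonempty set $U\subseteq[B]$, a subset $X\subseteq U$, and a partition $\mathcal A$ of $U\setminus X$. Let $\chi$ be the number of fragments that cross $U$ or meet two parts of $\mathcal A$. Put
$$\omega(A)\triangleq\Big\|\sum_{b\in A}p_b\Big\|=\sqrt{|A|(1-|A|/B)}.$$
For $L\ge0$, the *bottleneck value* is
$$\beta_L(\Phi)\triangleq\max_{(t,U,X,\mathcal A)}\frac{L\sqrt t\sum_{A\in\mathcal A}\omega(A)-t|X|-\chi}{|U|}.\tag{2}$$

During the last $t$ time units, the number of ticks in a part $A$ has standard deviation $\sqrt t\,\omega(A)$. The servers in $X$ can absorb about $t|X|$ of these fluctuations, and the fragments counted by $\chi$ can absorb at most $\chi$ more. Our main result says that, for fixed $R$ and up to logarithms, there is no other obstruction.

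**Theorem 1.** *There is an absolute constant $C_0$ such that every scheme satisfies, with $L=C_0R^3\ell^4$,*
$$\beta_{1/(4R^2)}(\Phi)\le P_{\rm ad}(\Phi)\le\beta_L(\Phi)+5L^2.$$
*The upper bound is attained by a randomized polynomial-time scheduler that never requests a fragment from two servers.*

The lower bound is proved in Section IV and the upper bound in Section V.

*Remark 1.* The value $\beta_L$ is nonnegative, nondecreasing and convex in $L$, and $\beta_0=0$. Refinement multiplies both $\chi$ and the range of $t$ by $n$, so
$$\beta_L(\Phi^{(n)})=n\,\beta_{L/\sqrt n}(\Phi).\tag{3}$$

## IV. Performance bounds

### A. A bound for all storage schemes

When $i$ fragments remain, at most $\min\{B,iR\}$ servers are useful [1]. Hence $P_{\rm ad}\ge\sum_{i\le m}(1/(iR)-1/B)$. Keeping only the first term, or only the terms with $i\le m/2$, gives
$$P_{\rm ad}\ge\frac1{4R^2},\qquad\text{and}\qquad P_{\rm ad}\ge\frac{\ln m}{4R}\ \text{ if }m\ge2.\tag{4}$$

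### B. The bottleneck bound

*Proof of the lower bound in Theorem 1.* Fix a scheduler with finite penalty $P$, and a bottleneck in which $t$ is a positive integer. Let $y$ be the mean number of wasted ticks in $U$.

Counting replicas shows that at least $|U|V/B-\chi$ fragments are stored only in $U$. By Wald's identity, $U$ receives $|U|(V/B+P)$ ticks on average. Therefore
$$y\le|U|P+\chi.\tag{5}$$

Let $k_A$ be the number of fragments that remain after tick $V-Bt$, meet $A$, and are not counted by $\chi$. Each of these meets only one part and must be delivered by a later tick in $U$. Thus
$$\sum_A\mathbb E[k_A]\le|U|(t+P).\tag{6}$$
Let $\Pi_A$ be the number of ticks in $A$ among the next $Bt$. It is independent of $k_A$, and all these ticks occur no later than $D$. Consequently,
$$y+\chi\ge\sum_A\mathbb E(\Pi_A-k_A)^+.\tag{7}$$

Take an independent copy $\Pi_A'$, and put $T=\Pi_A-\Pi_A'$ and $g=(1+\operatorname{sgn}T)/2$. Since $0\le g\le1$ and $\mathbb Eg=1/2$,
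$$\mathbb E(\Pi_A-k_A)^+\ge\mathbb E[(\Pi_A-k_A)g]=\tfrac14\mathbb E|T|+\tfrac12\big(t|A|-\mathbb Ek_A\big).$$
The variable $T$ is a sum of independent symmetric variables with values in $\{-1,0,1\}$. Its variance $s=2t\omega(A)^2$ is either zero or at least one. Hence $\mathbb ET^4\le s+3s^2\le4s^2$, and Hölder's inequality gives $\mathbb E|T|\ge\sqrt s/2$. Combining this with (5)–(7),
$$\tfrac32|U|P\ge\frac{\sqrt{2t}}8\sum_A\omega(A)-\frac{t|X|}2-2\chi.$$

For real $t\ge1$, apply this inequality to $\lfloor t\rfloor\ge t/2$. It shows that $P$ is at least the ratio in (2) with coefficient $1/16\ge1/(4R^2)$. For $t<1$, the ratio with coefficient $1/(4R^2)$ is at most $1/(4R^2)$, and (4) applies. ∎

## V. Adaptive scheduling

Our schedulers hand most fragments to servers at the start and keep the others in reserve. Each time the remaining download time halves, they use one reserve to correct the fluctuations observed since the previous correction.

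### A. Reserve schedulers

We describe the method for $N\ge2$ *nodes* that receive i.i.d. uniform ticks. The nodes are the servers, except in the proof of Theorem 3.

Let $\tau=\lfloor V/N\rfloor$ and $t_j=2^j$. Fix $j_0\ge0$. For each $j\ge j_0$ with $t_j\le\tau$, *checkpoint* $j$ occurs just after tick $N(\tau-t_j)$. *Epoch* $j$ consists of the ticks between the preceding checkpoint, or the start, and checkpoint $j$. It has $Ns_j$ ticks for an integer $s_j\le t_j$. Define
$$\xi^j_b\triangleq s_j-(\text{number of ticks of node $b$ in epoch $j$}).$$
The integer vectors $\xi^j$ are independent, and each has sum zero.

A *reserve scheduler* hands each fragment to one node that stores it, either at the start or at a checkpoint. It hands at most $t_j/4$ fragments to any node at checkpoint $j$. A node downloads only the fragments handed to it.

**Lemma 1.** *Let $Y_b$ be the total number of fragments handed to $b$, and let $\Pi_b$ be the number of its ticks among the first $N\tau$. Then*
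$$\mathbb E[M]\le V+N\Big(2\,\mathbb E\max_b(Y_b-\Pi_b)^++C\ln N\Big).$$

*Proof.* Let $q_b$ be the backlog of $b$ after $N\tau$ ticks. If $b$ has wasted no tick, then $q_b=Y_b-\Pi_b$. Otherwise consider its last wasted tick. If no checkpoint follows, then $q_b=0$. If the next checkpoint is $j$, then $q_b\le t_j/2-\Pi_{b,j}$, where $\Pi_{b,j}\sim{\rm Bin}(Nt_j,1/N)$ counts its ticks after that checkpoint.

Let $O_b$ be the largest of zero and the numbers $t_j/2-\Pi_{b,j}$. Then $\mathbb Ee^{O_b}\le1+\sum_je^{-t_j/8}\le C$, so $\mathbb E\max_bO_b\le\ln(CN)$.

Embed the later ticks in unit-rate Poisson clocks. The time $T_b$ needed to clear the backlog satisfies $\mathbb E[e^{T_b/2}\mid q]=2^{q_b}$. Thus $\mathbb E[\max_bT_b\mid q]\le2\ln N+2\max_bq_b$, and Wald's identity finishes the proof. ∎

We use Hall's theorem in the following form. Suppose that each item has a nonempty list of allowed nodes. If $h$ is a real vector and at most $h(U)$ lists lie inside each node set $U$, then the items can be assigned with at most $\lceil h_b\rceil$ at each node $b$.

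### B. Linear balancing rules

Form a multigraph on $[B]$ with one edge for each fragment $v$ and each pair of servers in $\Phi_v$. Orient the edges arbitrarily. Let $\delta U$ be the set of edges with exactly one end in $U$. For a scalar or vector function $F$ on the edges, let $\operatorname{div}F(b)$ be its inflow minus its outflow at $b$.

A linear rule responds to a fluctuation $\xi$ by sending load $\langle F_e,\xi\rangle$ along each edge $e$. This leaves an imbalance $\langle p_b+\operatorname{div}F(b),\xi\rangle$ at $b$. A second flow $f$, fixed in advance, takes load away from the servers whose imbalance is hard to correct. The following lemma is the main step in Theorem 1.

**Lemma 2.** *Let $L=C_0R^3\ell^4$ with $C_0$ sufficiently large, and let $L^2\le t\le V/B$. Put $\Lambda=6\sqrt{t\ell}$ and $\varepsilon=1/(16R^3\ell)$. There are $F_e\in\mathbb R^B$ and $w_e,f_e\in\mathbb R$ with*
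$$\Lambda\|F_e\|\le w_e\le\varepsilon,\qquad|f_e|\le\varepsilon,\qquad\sum_{e\ni b}w_e\le\varepsilon t\tag{8}$$
*for all $e$ and $b$, such that*
$$\max_b\big\{\Lambda\|p_b+\operatorname{div}F(b)\|+\operatorname{div}f(b)\big\}\le\frac{\beta_L}{4\ell}+1.\tag{9}$$

*Proof.* We pass to the dual problem and round a dual solution to one bottleneck at each scale.

*Duality.* The left side of (9) is the maximum of
$$\sum_b\big(\Lambda\langle u_b,p_b+\operatorname{div}F(b)\rangle+\pi_b\operatorname{div}f(b)\big)$$
over probability vectors $\pi$ and vectors $u_b$ with $\|u_b\|\le\pi_b$. Both this set and the set (8) are compact and convex, so the minimax theorem applies. Minimize over $F$ and $f$, and then apply linear programming duality to $w$. The smallest value of the left side of (9) is thus the maximum of
$$\Lambda\sum_b\langle u_b,p_b\rangle-\varepsilon\Theta,\qquad\Theta\triangleq t\sum_by_b+\sum_{e=ab}\big(z_e+|\pi_a-\pi_b|\big).\tag{10}$$
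This maximum is over $(\pi,u)$ and over $y,z\ge0$ with $y_a+y_b+z_e\ge\|u_a-u_b\|$ for every edge $e=ab$. Fix such $\pi,u,y,z$.

*Random partitions.* Give the servers the distances $\|u_a-u_b\|$. For $\rho>0$, choose a radius uniformly in $[\rho/4,\rho/2]$ and a uniformly random order of the servers. Assign each server to the first server within that radius, as in [11]. The resulting parts have diameter at most $\rho$.

Consider a set of diameter $s$. It is split only if the first server whose ball meets it fails to cover it. For the $i$th nearest server to the set, this requires that it precede the $i-1$ nearer ones, and that the radius lie in an interval of length $s$. The set is therefore split with probability at most $(4s/\rho)\sum_{i\le B}1/i\le8\ell s/\rho$.

*Approximations.* For $0\le k\le k_0\triangleq\lceil6\ell\rceil$, let $\mathcal Q_k$ be such a partition at scale $\rho_k=2^{-k}$. Choose $\theta$ uniformly in $[1,2]$, and let $U_k=\{b:\pi_b>\theta\rho_k\}$. These sets increase with $k$, and $U_0=\emptyset$ and $|U_k|\le1/\rho_k$.

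For $b\in U_k$, let $u^k_b$ be the mean of $u$ over the part of $\mathcal Q_k$ containing $b$. For $b\notin U_k$, let $u_b^k=0$. Then $\|u_b-u_b^k\|\le2\rho_k$, and hence $\|u^k_b-u_b^{k-1}\|\le6\rho_k$.

*Bottlenecks.* For $k\ge1$, let $X_k$ consist of the servers $b\in U_k$ whose closed ball of radius $4y_b$ is split by $\mathcal Q_k$ or $\mathcal Q_{k-1}$. Partition $U_k\setminus X_k$ according to $\mathcal Q_k$, $\mathcal Q_{k-1}$ and membership in $U_{k-1}$. Call this partition $\mathcal A_k$, and let $\chi_k$ be the corresponding count in Definition 3.

Each fragment counted by $\chi_k$ has an edge $e=ab$ of one of two kinds.

- Its ends are separated by $U_k$ or $U_{k-1}$. This has probability at most $2|\pi_a-\pi_b|/\rho_k$.
- Its ends lie in $U_k\setminus X_k$ and are separated by $\mathcal Q_k$ or $\mathcal Q_{k-1}$. This forces $\|u_a-u_b\|>4\max\{y_a,y_b\}$, and so $\|u_a-u_b\|\le2z_e$. It has probability at most $C\ell z_e/\rho_k$.

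Also $\Pr(b\in X_k)\le C\ell y_b/\rho_k$. Therefore
$$\mathbb E\big[2t|X_k|+\chi_k\big]\le C\ell\,\Theta/\rho_k.\tag{11}$$

The difference $u^k-u^{k-1}$ vanishes outside $U_k$ and is constant on each part of $\mathcal A_k$. By (2) and $L\sqrt t\le t$,
$$\sum_b\langle u_b^k-u_b^{k-1},p_b\rangle\le6\rho_k\Big(\sum_{A\in\mathcal A_k}\omega(A)+|X_k|\Big)\le\frac{6\rho_k}{L\sqrt t}\big(\beta_L|U_k|+2t|X_k|+\chi_k\big).$$
Take expectations, use (11), and sum over $k$. Since $\Lambda\le t\le V/B$, the final approximation error contributes at most $2\Lambda B\rho_{k_0}\le1$. We obtain
$$\Lambda\sum_b\langle u_b,p_b\rangle\le1+\frac{C\ell^{3/2}}{L}(\beta_L+\ell\Theta)\le1+\frac{\beta_L}{4\ell}+\varepsilon\Theta$$
for large $C_0$. This bounds (10) as required. ∎

### C. The scheduler

*Proof of the upper bound in Theorem 1.* Use the checkpoints with $t_j\ge L^2$. There are at most $2\ell$ of them, and $\tau-\sum_js_j\le2L^2$. Apply Lemma 2 with $t=t_j$ to obtain $F^j,w^j,f^j$. This is a convex program of polynomial size, so in polynomial time we can satisfy (8) and bound (9) by $Z\triangleq\beta_L/(4\ell)+2$. Write
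$$r^j_b=p_b+\operatorname{div}F^j(b),\qquad\sigma_b^j=6\sqrt{t_j\ell}\,\|r^j_b\|.$$

*Choosing the reserves.* Independently, each fragment selects at most one pair $(e,j)$, where $e$ is one of its edges. It selects $(e,j)$ with probability $4w_e^j$. These probabilities sum to at most $1/(4R)$. A fragment that selects $(e,j)$ will be handed to an end of $e$ at checkpoint $j$. Let $\mathcal R_j$ be the set of edges selected for checkpoint $j$, and let $\nu_b^j$ be half the number of these at $b$.

Let $\operatorname{cut}(U)$ be the number of fragments crossing $U$. Except with probability $C/V$, the following hold for all $j$, $b$ and $U$.

1. $|\mathcal R_j\cap\delta U|\ge2w^j(\delta U)-6\ell|U|$.
2. At most $\operatorname{cut}(U)/(2R)+6\ell|U|$ reserved fragments cross $U$.
3. At most $t_j/4$ edges of $\mathcal R_j$ meet $b$.
4. $\xi^j(U)\le\sigma^j(U)+w^j(\delta U)$.

To see this, recall that a sum $T$ of independent Bernoulli variables satisfies $\mathbb Ee^{\pm T}\le\exp((e^{\pm1}-1)\mathbb ET)$. Each instance of properties 1 and 2 therefore fails with probability at most $e^{-6\ell|U|}$. The sum of these probabilities over nonempty $U$ is at most $2e^{-5\ell}$. Each instance of property 3 fails with probability at most $e^{-t_j/8}$.

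For a fixed vector $F$, Bernstein's inequality gives
$$\Pr\big(|\langle F,\xi^j\rangle|>6\sqrt{t_j\ell}\,\|F\|\big)\le2e^{-10\ell}.$$
Apply this to all $F_e^j$ and $r_b^j$. Summing $\langle r_b^j,\xi^j\rangle$ over $b\in U$ then gives property 4.

*The initial assignment.* Summing (9) over $b\in U$ and over $j$, and using $|\delta U|\le R^2\operatorname{cut}(U)/4$, gives
$$\sum_j\sigma^j(U)\le2\ell Z|U|+\frac{\operatorname{cut}(U)}{2R}.$$
At most $|U|V/B-\operatorname{cut}(U)/R$ fragments are stored only in $U$. A reserved fragment contributes at most one to $\sum_j\nu^j(U)$, and contributes only if it is stored inside $U$ or crosses $U$. By property 2, the number of unreserved fragments stored only in $U$ is thus at most $h(U)$, where
$$h_b=\frac VB-\sum_j(\nu_b^j+\sigma_b^j)+2\ell Z+6\ell.$$
By Hall's theorem, we can hand out the unreserved fragments with at most $\lceil h_b\rceil$ at each server.

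*The checkpoints.* By properties 1 and 4, the number of edges of $\mathcal R_j$ inside $U$ is
$$\nu^j(U)-\tfrac12|\mathcal R_j\cap\delta U|\le\nu^j(U)+\sigma^j(U)-\xi^j(U)+3\ell|U|.$$
We can therefore hand out this reserve with at most $\nu_b^j+\sigma_b^j-\xi_b^j+3\ell+1$ fragments at $b$. Property 3 gives the limit $t_j/4$ required of a reserve scheduler.

*The penalty.* Since $\Pi_b\ge\sum_j(s_j-\xi^j_b)$, the terms $\nu$, $\sigma$ and $\xi$ cancel, and
$$Y_b-\Pi_b\le2L^2+\beta_L/2+C\ell^2.$$
All assignments are found by bipartite matching. If property 3 or the initial matching fails, hand out all fragments at the start. If a later matching fails, hand each fragment of that reserve to either end of its edge. We always have $Y_b\le V$, so failures add only a constant to the expectation. Lemma 1 bounds the penalty by $\beta_L+4L^2+C\ell^2\le\beta_L+5L^2$. ∎

### D. Consequences

If download time scales with fragment size, the time unit of $\Phi^{(n)}$ is $1/n$ times that of $\Phi$. The first corollary compares the two schemes in the same unit.

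**Corollary 1.** *If $n\ge C_R\ln^8(BV)$, the download time $D^{(n)}$ of the scheduler of Theorem 1 on $\Phi^{(n)}$ satisfies*
$$\frac1n\mathbb E[D^{(n)}]\le\frac VB+P_{\rm ad}(\Phi).$$

*Proof.* Let $L=C_0R^3\ln^4(nBV)$. The assumption gives $\sqrt n\ge8R^2L$. By (3), the left side is at most $V/B+\beta_{L/\sqrt n}(\Phi)+5L^2/n$. Convexity and Theorem 1 bound the middle term by $P_{\rm ad}(\Phi)/2$. Eq. (4) gives the same bound for the last term. ∎

For a connected scheme, define
$$\kappa\triangleq\max_{\emptyset\ne X\subseteq[B]}\frac1{B|X|}\Big(\sum_{A\text{ a component of }G-X}\omega(A)\Big)^2.$$

**Corollary 2.** *Let $\Phi$ be connected, let $L=C_0R^3\ln^4(nBV)$, and suppose $n\ge L^2B^3V$. Then*
$$c_R(1+\kappa)\le P_{\rm ad}(\Phi^{(n)})\le5L^2(1+\kappa).$$

*Proof.* We show that $\beta_{L'}(\Phi^{(n)})=L'^2\kappa/4$ for all $L'\le L$. The claim then follows from Theorem 1 and (4).

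A bottleneck with $\chi>0$ has $\chi\ge n\ge L\sqrt{nVB}$, so its ratio in (2) is nonpositive. If $\chi=0$, then $U=[B]$ and each part is a union of components of $G-X$. Since $\omega$ is subadditive, it is best to take the components themselves. The ratio is zero if $X=\emptyset$. Otherwise it is maximized at $\sqrt t=L'\sum_A\omega(A)/(2|X|)$, which is in the allowed range. Substitution gives the formula. ∎

The next corollary gives a guarantee for the overlap criterion of [1].

**Corollary 3.** *If any two servers share at most $\tau_M$ fragments, then $P_{\rm ad}\le L\sqrt{\tau_M}+(R+5)L^2$, with $L$ as in Theorem 1.*

*Proof.* In any bottleneck, the parts larger than $K/(2\tau_M)$ contribute at most $L\sqrt{\tau_M}\,|U|$ to the numerator of (2), because $t\le K/R$. Let the other parts have total size $s$. Each of their servers has at least $K/2$ fragments stored on no other server of its part. Such a fragment meets $X$ or is counted by $\chi$. Hence $K|X|+\chi\ge sK/(2R)$, and so $t|X|+\chi\ge st/(2R)$. The rest of the numerator is at most $s(L\sqrt t-t/(2R))\le sRL^2/2$. ∎

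*Remark 2.* Small overlaps in $\Phi$ do not protect its refinements. Take $N\ge2$ copies of the complete graph on $2N+1$ vertices. Delete one edge from each, and join the ends of the deleted edges to one new vertex. With vertices as servers and edges as fragments, this scheme has $R=2$ and $\tau_M=1$. Taking $X$ to be the new vertex gives $\kappa\ge c\sqrt B$.

## VI. Nonadaptive scheduling

**Definition 4.** A scheme is *symmetric* if the server permutations that preserve its multiset of occupancy sets act transitively on the servers and on the distinct occupancy sets.

Let $W_{ab}=|S_a\cap S_b|/(KR)$. This matrix is doubly stochastic and positive semidefinite, with trace $B/R$. Let $\gamma_1\le\dots\le\gamma_{B-1}$ be the eigenvalues of $I-W$ on $\mathbf 1^\perp$. With $1/0=\infty$, put
$$\varrho\triangleq\frac1B\sum_{i=1}^{B-1}\min\{K,1/\gamma_i\}.$$
Refinement leaves $W$ unchanged. As a connected scheme is refined, $\varrho$ tends to half the mean effective resistance between two independent uniform servers, for conductances $W_{ab}$.

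**Theorem 2.** *Every symmetric scheme satisfies $P_{\rm na}\ge c_R\sqrt{\varrho/\ln B}$. If each server lies in $K_0$ distinct occupancy sets, then also $P_{\rm na}\le C_{R,K_0}\sqrt\varrho\,\ln(BV)$.*

The upper bound is proved in the Appendix. For the lower bound, we follow the effect of a single tick through the rest of the download.

**Lemma 3.** *Let $\Phi$ be symmetric. Let $k\in[1,K]$ be such that $kB/R$ is an integer, and let $d(k)$ be the number of indices $i$ with $\gamma_i\le1/(2k)$. Then*
$$P_{\rm na}\ge\frac1{200}\sqrt{\frac{k\,d(k)}{RB}}.$$

*Proof.* Assume $d=d(k)>0$. Let $\Gamma$ be the orthogonal projection onto the span of the corresponding eigenvectors. Then $\Gamma\mathbf 1=0$. By symmetry, $\Gamma_{bb}=\theta\triangleq d/B$ for every $b$, and so $|\Gamma_{ab}|\le\theta$.

Fix the orders. Condition on the history until exactly $j=kB/R$ fragments remain, and let $a_1,a_2,\dots$ be the later ticks. Define
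$$Z_b=|\{i\le j:a_i=b\}|-(\text{number of the $j$ fragments delivered by $b$}).$$
The entries of $Z$ sum to zero, and $Z_b$ is at most the number of later ticks wasted by $b$. If $y$ is the conditional mean number of later wasted ticks, then
$$\mathbb E\|Z\|_1\le2y.\tag{12}$$

*One tick creates a random walk.* Fix $i\le j$. Consider the *reduced run*, in which $a_i$ is deleted. Define $Z^{(i)}$ for this run, using its first $j-1$ ticks.

Place a mark at server $a_i$. From then on, the full run differs from the reduced run only in having already received the head of the marked server, if that server has one. Here heads refer to the reduced run. When the reduced run receives that fragment from a server $b$, the full run receives the next remaining fragment of $b$, if there is one. We then move the mark to $b$. All other ticks act identically in the two runs. Thus $Z=Z^{(i)}+e_{X_i}$, where $X_i$ is the final position of the mark.

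Condition on $a_1,\dots,a_{i-1}$ and on the order in which the reduced run receives the remaining fragments. This determines, for each such fragment $v$, the set $H_v\subseteq\Phi_v$ of servers whose head is $v$ when it arrives. The delivering servers are conditionally independent and uniform on these sets.

Let $J_H$ be the orthogonal projection that averages the coordinates in $H$ and fixes the others. Let $Q$ be the composition of the $J_{H_v}$ in order of delivery. Given $a_i=a$, the law of $X_i$ is $Qe_a$. The tick $a_i$ is still uniform under this conditioning, and $Q$ is doubly stochastic. In particular, $X_i$ is uniform given $a_1,\dots,a_{i-1}$.

*The walk moves slowly.* For any orthogonal projection $J$,
$$\|J\psi-\phi\|^2=\|J(\psi-\phi)\|^2+\|(I-J)\phi\|^2.$$
Iterating this identity and using $H_v\subseteq\Phi_v$ gives
$$\|Q\phi-\phi\|^2\le\sum_v\langle\phi,(I-J_{\Phi_v})\phi\rangle,\tag{13}$$
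where the sum is over the $j$ fragments. The sum of $I-J_{\Phi_v}$ over all $V$ fragments equals $K(I-W)$. By symmetry, $\operatorname{tr}\Gamma(I-J_{\Phi_v})$ does not depend on $v$. Summed over an orthonormal basis of the range of $\Gamma$, the right side of (13) is therefore
$$\frac{jK}V\operatorname{tr}\Gamma(I-W)\le\frac d2.$$
For a unit vector, $\langle\phi,Q\phi\rangle\ge(1-\|Q\phi-\phi\|^2)/2$. Hence $\operatorname{tr}\Gamma Q\ge d/4$, and
$$\mathbb E[\Gamma_{X_ia_i}]\ge\theta/4.\tag{14}$$

*Slow movement causes waste.* Let $g_b=\sum_{i\le j}\Gamma_{ba_i}$. It has mean zero and variance $\sigma^2=k\theta/R$. Let $\hat g_b$ be $g_b$ clipped to the interval $[-4\sigma-\theta,\,4\sigma+\theta]$. Write $\hat g_b-\mathbb E\hat g_b=\sum_{i\le j}\Delta_{bi}$ as a sum of martingale differences in $a_1,\dots,a_j$.

The clipping is inactive for every value of $a_i$ if $|g_b-\Gamma_{ba_i}|\le4\sigma$. Also, the amount removed by clipping is a 1-Lipschitz function of $g_b$. Thus
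$$|\Delta_{bi}-\Gamma_{ba_i}|\le2\theta\Pr\big(|g_b-\Gamma_{ba_i}|>4\sigma\mid a_1,\dots,a_{i-1}\big).$$
By Chebyshev's inequality and the conditional uniformity of $X_i$, the right side at $b=X_i$ has mean at most $\theta/8$.

The vector $Z^{(i)}$ does not depend on $a_i$, so $\mathbb E[Z_b^{(i)}\Delta_{bi}]=0$. Using (14),
$$\sum_b\mathbb E\big[Z_b(\hat g_b-\mathbb E\hat g_b)\big]=\sum_{i\le j}\mathbb E[\Delta_{X_i,i}]\ge\frac{j\theta}8=\frac{B\sigma^2}8.$$
By (12), the left side is at most $4(4\sigma+\theta)y$. Finally, $W$ has at least $d$ eigenvalues of size at least $1/2$, so $\theta\le2/R$ and $\theta\le\sqrt2\,\sigma$. It follows that $y/B\ge\sigma/200$ for every history. ∎

*Proof of the lower bound in Theorem 2.* Let $x_i=\min\{K,1/\gamma_i\}$. If $x_i\ge2R$, take $k=R\lfloor x_i/(2R)\rfloor\ge x_i/4$. Then $d(k)\ge i$, and Lemma 3 gives $x_i\le CRBP_{\rm na}^2/i$. Summing over $i$ gives $\varrho\le2R+CRP_{\rm na}^2\ln B$. By (4), the first term is at most $C_RP_{\rm na}^2$. ∎

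## VII. Comparison of adaptive and nonadaptive scheduling

The *cyclic shift scheme* has $n\ge1$ fragments on each set of $R$ cyclically consecutive servers. Thus $V=nB$ and $K=nR$. The case $n=1$ is the scheme simulated in [1].

**Theorem 3.** *For all $n\ge1$ and $2\le R\le B/2$, the cyclic shift scheme satisfies*
$$\frac{\ln m}{4R}\le P_{\rm ad}\le\frac{C\ln m}R,\qquad P_{\rm na}\ge\frac cR\min\{K^{1/4},\sqrt m\}.$$
*Moreover, $P_{\rm na}\le C_R\min\{K^{1/4},\sqrt B\}\ln(BV)$.*

**Theorem 4.** *If the sharing graph has a spanning tree of maximum degree $\Delta$, then $P_{\rm ad}(\Phi^{(n)})\le C\Delta\ln B$ for all sufficiently large $n$. For connected symmetric $\Phi$, this holds with $\Delta=3$.*

These adaptive bounds do not grow with the file size. They require a sharper analysis than Theorem 1.

### A. Balancing along a tree

Consider $N\ge2$ nodes joined by a tree of maximum degree at most $\Delta\le N$. Use all checkpoints $j\ge0$. Put
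$$c_j=\begin{cases}\lfloor t_j/(8\Delta)\rfloor,&t_j\le(16N)^6,\\ \lceil t_j^{2/3}\rceil,&\text{otherwise.}\end{cases}$$
In both cases $c_j\le t_j/(8\Delta)$.

**Lemma 4.** *Suppose that the fragments are divided into piles of size at most $\tau+1$, one stored by each node. Suppose that each pile contains disjoint sets of $\sum_jc_j$ fragments, one for each tree neighbor and also stored by that neighbor. Then a reserve scheduler achieves $\mathbb E[M]\le V+CN\Delta\ln N$.*

*Proof.* For checkpoint $j$, reserve $c_j$ such fragments from each end of each tree edge. Each will be handed to one of the two ends, so no node receives more than $t_j/4$. Hand all other fragments to the owners of their piles at the start.

Arrange the nodes on a circle in depth-first order. The tree paths between consecutive nodes use each edge twice in total. A nonempty proper set $U$ with $k$ boundary edges in the tree is therefore a disjoint union of at most $k$ arcs of the circle. Define
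$$z^j_b=\max_{\text{proper arcs }A\ni b}\frac{(\xi^j(A)-c_j)^+}{|A|}.$$
Summing over the arcs of $U$ gives $\xi^j(U)-c_jk\le z^j(U)$. This also holds for the set of all nodes, with $k=0$.

The reserve has $c_j\sum_{b\in U}\deg(b)-c_jk$ fragments on edges inside $U$. By Hall's theorem, we can hand it out with at most $c_j\deg(b)-\xi_b^j+\lceil z_b^j\rceil$ fragments at $b$. Hence
$$Y_b-\Pi_b\le2+\sum_j\lceil z_b^j\rceil.\tag{15}$$

We next bound the tail of $z_b^j$. First replace the tick counts by independent Poisson variables of mean $s_j$. For $x>0$ and $\lambda=2x/t_j$, we then have $\mathbb Ee^{\lambda(\xi^j_a-x)}\le1$. If $z_b^j>x$, a partial sum of the variables $\xi_a^j-x$ exceeds $c_j/2$, either clockwise from $b$ or counterclockwise from its predecessor. The maximal inequality for nonnegative supermartingales bounds each possibility by $e^{-xc_j/t_j}$.

This event is preserved when ticks are deleted. A Poisson variable with integer mean is at most its mean with probability at least $1/2$. For the actual tick counts, we conclude that
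$$\Pr(z_b^j>x)\le4e^{-xc_j/t_j}.$$

There are $O(\ln N)$ epochs with $t_j\le(16N)^6$. In each, either $c_j\ge t_j/(16\Delta)$ or $z_b^j\le t_j<8\Delta$. In both cases $\mathbb E\exp(z_b^j/(32\Delta))\le5$. The epochs are independent, so they contribute at most $C\Delta\ln N$ to the expected maximum of (15).

In each other epoch, Hoeffding's inequality shows that all $z_b^j$ vanish except with probability $N^2\exp(-t_j^{1/6})$. Since $z_b^j\le t_j$ and $N^2\le t_j$, these epochs contribute a constant in total. Lemma 1 completes the proof. ∎

*Proof of Theorem 4.* Split the $n$ pieces of each original fragment equally among its $R$ servers, and round using the integrality of flows. This gives piles of size $\tau$ or $\tau+1$. Each pile has at least $\lfloor n/R\rfloor$ pieces of every original fragment stored by its owner. It therefore contains disjoint sets of $\lfloor n/R^2\rfloor$ fragments, one for each neighbor in $G$ and stored by that neighbor. Since $\sum_jc_j\le CB^6+C\tau^{2/3}$, Lemma 4 applies for large $n$.

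If $\Phi$ is connected and symmetric, then $G$ is connected and vertex-transitive. Its edge connectivity thus equals its degree [15, Lemma 3.3.3]. Counting the edges into a nonempty set $X$ shows that $G-X$ has at most $|X|$ components. Win [16] proved that a connected graph has a spanning tree of maximum degree at most three if $G-X$ always has at most $|X|+2$ components. ∎

### B. Cyclic shift storage

*Proof of Theorem 3.* The adaptive lower bound is (4). For the upper bound, represent server $b$ by the interval $[b,b+1)$ on a circle of length $B$. Divide the circle into $N=\lceil4B/(R-1)\rceil\le9m$ equal arcs, which will be the nodes. For its next tick, each server draws a uniform point of its interval and works for the node containing that point. The ticks of the nodes are then i.i.d. uniform.

An occupancy set corresponds to a window $[v,v+R)$. A node can serve a fragment whenever its arc lies in that window. Mark the $n$ fragments of the window at the points $v+(R-1)/2+i/n$, for $0\le i<n$. Put each fragment in the pile of the arc containing its mark. The marks are equally spaced, so the piles have size $\tau$ or $\tau+1$.

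Each mark is at distance at least $(R-1)/2$ from both ends of its window, and each arc has length at most $(R-1)/4$. Every pile can thus be served by its own node and by both neighbors. Apply Lemma 4 to the path through the arcs, with $\Delta=2$ and $\sum_jc_j\le\tau/8$. By (1), the penalty is at most $C(N/B)\ln N\le C(\ln m)/R$.

For the nonadaptive bounds, let $a,a'$ be independent and uniform on $[R]$. The eigenvalue of $I-W$ at frequency $h$, for $|h|\le B/2$, is
$$1-\mathbb E\cos\frac{2\pi h(a-a')}B\le\frac{4h^2}{m^2}.$$
If $m\ge4$, choose $k=\lfloor m\min\{K,m^2/8\}\rfloor/m$. Then $k\ge\min\{K,m^2/16\}\ge1$, and $d(k)\ge2\lfloor m/\sqrt{8k}\rfloor\ge m/\sqrt{8k}$. Lemma 3 gives $P_{\rm na}\ge ck^{1/4}/R$. If $2\le m<4$, use (4).

The same eigenvalue is at least $c_Rh^2/B^2$, as follows by keeping only the event $|a-a'|=1$. Thus $\varrho\le C_R\min\{\sqrt K,B\}$. Theorem 2 with $K_0=R$ gives the last assertion. ∎

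*Remark 3.* For the parameters $B=V=q^2+q+1$ and $K=R=q+1$ used in [1], cyclic storage has adaptive penalty $\Theta((\ln q)/q)$ and nonadaptive penalty $\Omega(q^{-3/4})$. By (4), a projective plane can improve the adaptive penalty by at most a constant factor.

## VIII. Conclusion

### A. Summary

We bounded the optimal adaptive penalty of every completely utilizing replication scheme from both sides by its bottleneck value. An efficient scheduler attains the upper bound without cancelling any download. For symmetric schemes of bounded degree, the penalty of fixed orders is governed by effective resistance. Cyclic storage is order optimal under adaptive scheduling, and can be polynomially worse under every fixed order.

### B. Discussion and further directions

Theorem 1 does not give a polylogarithmic approximation of the penalty for every individual scheme. Its two bounds can be far apart when the number of fragments across a cut is within a polylogarithmic factor of the fluctuation they must absorb. Corollaries 1 and 2 avoid this case through refinement. We have not optimized the powers of the logarithm, and the polynomial dependence on $R$ makes Theorem 1 most useful for small replication factors.

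It remains open to characterize $P_{\rm na}$ for asymmetric schemes. It would also be useful to know whether the harmonic ranking of [1] attains the adaptive bound of Theorem 3, and whether the bottleneck bounds extend to shifted exponential download times.

## Appendix: Proof of the upper bound in Theorem 2

Constants in this proof may depend on $R$ and $K_0$. By symmetry, each distinct occupancy set carries $n=K/K_0$ fragments. Let $\tau=\lfloor V/B\rfloor$, and form piles as in the proof of Theorem 4.

*The orders.* Partition the edges of $G$ into $q=2K_0R$ matchings, some possibly empty. A *round* has $2q$ steps, which use the matchings in the order $1,\dots,q,q,\dots,1$. Let $s=\lceil C_1\ell\rceil$ for a large constant $C_1$, and use $r=\lfloor\tau/(2qs)\rfloor$ rounds.

In each step, every server contributes $s$ new fragments from its pile. A matched server contributes fragments that its partner stores, and both partners list the combined $2s$ fragments in the same order. There are enough such fragments because $2rs\le n/R^2$. An unmatched server lists its own $s$ fragments.

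After the rounds, each server lists the at most $2qs$ fragments left in its pile, and then everything else it stores. We may ignore this last portion. By induction over the ticks, appending fragments to the lists only enlarges the received set.

*A linear recursion.* By memorylessness, we may give each fragment an independent unit exponential amount of work, drained at a rate equal to the number of servers working on it. Let $x_b$ be the time at which $b$ has finished the steps so far. Let $\eta_b$ be the work it contributes to the next step.

If matched servers satisfy $|x_a-x_b|\le\eta_a+\eta_b$, both finish that step at time $(x_a+x_b+\eta_a+\eta_b)/2$. As long as this condition holds,
$$x\leftarrow J_i(x+\eta),\tag{16}$$
where $J_i$ averages each pair in matching $i$. We analyze (16) as a process in its own right, and then check the condition. For $\phi\perp\mathbf 1$, the variable $\langle\phi,x\rangle$ has mean zero. Its variance is $s$ times the sum of the squared norms of the vectors obtained by applying the past projections to $\phi$, one after another in reverse order.

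*Variances.* Let $Q=J_1\cdots J_qJ_q\cdots J_1$, so that $0\preceq Q\preceq I$. With $\phi_0=\phi$ and $\phi_i=J_i\phi_{i-1}$,
$$\|(I-J_i)\phi\|^2\le\|\phi-\phi_i\|^2\le q\sum_{h=1}^q\|\phi_{h-1}-\phi_h\|^2=q\langle\phi,(I-Q)\phi\rangle.\tag{17}$$

Let $\psi$ lie in the range of some $I-J_i$, and put $g=\sum_{k<r}Q^k\psi$. By (17),
$$\langle g,\psi\rangle^2\le q\|\psi\|^2\langle g,(I-Q)g\rangle\le q\|\psi\|^2\langle g,\psi\rangle.$$
Hence $\sum_{k<r}\|Q^k\psi\|^2\le\langle g,\psi\rangle\le q\|\psi\|^2$. For an edge $ab$ of $G$, the image of $e_a-e_b$ under part of a round is a sum of at most $2q+1$ such vectors, each of norm at most $\sqrt2$. Norms do not increase within a round. Thus $\operatorname{Var}(x_a-x_b)\le Cs$ at every step.

Eq. (17) also gives $I-W\preceq2\sum_i(I-J_i)\preceq2q^2(I-Q)$. Since $r\le K$, after the last round we have
$$\operatorname{Var}\langle p_b,x\rangle\le Cs\big\langle p_b,(I-Q+I/K)^{-1}p_b\big\rangle\le Cs\big\langle p_b,(I-W+I/K)^{-1}p_b\big\rangle\le Cs\varrho.$$
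The last step uses the transitivity on servers.

*The download time.* Apply Bernstein's inequality for sums of exponential variables. For large $C_1$, except with probability $V^{-2}$, every matched pair at every step has $|x_a-x_b|\le s\le\eta_a+\eta_b$. On this event the true process follows (16). The download time never exceeds the total work, whose second moment is at most $4V^2$. The exceptional event therefore contributes at most $2$ to its mean.

The average of the final coordinates of $x$ has mean $2qsr\le V/B$. Bernstein's inequality bounds $\mathbb E\max_b\langle p_b,x\rangle$ by $C(\sqrt{s\varrho\ln B}+\ln B)$. The leftover fragments add at most $C(s+\ln B)$. Since $\varrho\ge1/2$, the penalty is at most $C\sqrt\varrho\,\ell$. ∎
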